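# Gaussian constraints can replace strong convexity: a proximal augmented Lagrangian method with a nearly O(1/k²) rate in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without strong convexity, first-order methods for linearly constrained convex programs need order $1/\varepsilon$ iterations in the worst case. We show that this barrier disappears for noisy Gaussian measurements, for any closed convex objective chosen independently of the data. Suppose that the number of unknowns is comparable to the number $n$ of constraints, that the signal and the solution lie within a bounded multiple of the noise level from the starting point, and that the multiplier norm is known up to a constant factor. Then, with high probability, a proximal augmented Lagrangian method reaches any accuracy $\varepsilon\ge n^{-1/4}$ in $\mathcal O(\varepsilon^{-1/2}\log^{5/2}(1/\varepsilon))$ proximal-gradient iterations. For proportionally underdetermined systems with a proximable objective, an upper bound on the multiplier suffices, at the cost of one more logarithm. The constants do not depend on the dimension, and no separability, polyhedrality or growth condition is assumed. The main tool is a Gaussian isoperimetric inequality for proximal maps.

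**Keywords:** Augmented Lagrangian method, Gaussian measurements, Error bound, Isoperimetry, Signal reconstruction

**Mathematics Subject Classification (2010):** 65Y20, 90C25, 60B20

## 1 Introduction

We consider the composite program
$$\min_{x\in\mathbb R^m}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. }Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{n\times m}$, $f$ is proper, closed and convex, and $p$ is convex with an $L$-Lipschitz gradient. One *iteration* consists of a bounded number of proximal steps on $f$, gradients of $p$, and products with $A$ and $A^\top$. The data follow the usual model of signal reconstruction, with a fixed constant $K\ge2$.

**Assumption G.** We have $n\le m\le Kn$, $L\le K$ and $b=Ax^\natural+\xi$. The function $\theta$ and the signal $x^\natural$ are deterministic, with $\|x^\natural\|\le K$. The entries of $A$ and $\xi$ are independent $\mathcal N(0,1/n)$ variables.

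Thus the noise level $\|\xi\|\approx1$ is the unit of length, and the origin is placed at the starting point. For $x^\natural=\mathbf 0$, the constraint is simply a Gaussian linear system.

### 1.1 Mathematical notation

The Lagrange function is $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$. A *triple* is a point $(x,s,\lambda)$ with $s\in\partial\theta(x)$. Its residual is
$$\mathrm{Res}=\|Ax-b\|+\|s+A^\top\lambda\|.$$
A Karush–Kuhn–Tucker (KKT) pair $(x^*,\lambda^*)$ gives a triple of residual zero, with $s^*=-A^\top\lambda^*$. We call the pair *regular* if
$$\|x^*\|\le K,\qquad 1/K\le\|\lambda^*\|\le K.\tag{1.2}$$
The second condition fixes the scale of $\theta$.

We write $\ell(t)=\sqrt{\log(1/t)}$ and $\delta=n^{-9/20}$. Unless stated otherwise, the positive constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $K$, and $n$ is sufficiently large in terms of $K$. An event is *overwhelmingly likely* if it has probability at least $1-\exp(-cn^{1/10})$. For example, $\|A\|+\|b\|\le C$ is overwhelmingly likely.

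### 1.2 Related work

Accelerated augmented Lagrangian methods (ALM) attain $\mathcal O(1/k^2)$ rates for convex objectives when $k$ counts subproblems that contain $A$; see [6] for recent results. If the inner iterations are counted, the known complexity is of order $1/\varepsilon$ up to logarithms [3, 14]. Under strong convexity it improves to order $\varepsilon^{-1/2}$ [19].

Bai, Chen, Dai and Liu [1] proposed an accelerated ALM whose subproblem is a single proximal step. They announced an $\mathcal O(1/k^2)$ rate without strong convexity and tested the method on noisy Gaussian measurements. Their bound is $\mathcal O(1/t_k^2)$ under the condition
$$(t_k^2-t_{k-1}^2)(\tau_kr\mathbf I-\beta A^\top A)\preceq\mu_ft_{k-1}\mathbf I,$$
where $\mu_f$ is the convexity modulus of $f$, $\tau_kr>0$, and $\{t_k\}$ is nondecreasing. If $\mu_f=0$ and $\ker A\ne\{\mathbf 0\}$, this condition forces $\{t_k\}$ to be constant, so the bound does not decay.

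The condition cannot simply be dropped, because the worst-case rate is $\Omega(1/k)$ [9, 11]. Good conditioning of $A$ does not help. Indeed, take $A=[B,\mathbf I]$, and let $f$ force the second block of variables to vanish. Then (1.1) is an arbitrary linear system with matrix $B$, to which Nemirovsky's lower bound for deterministic methods [9] applies.

The results we know for random data concern particular objectives. Pedregosa and Scieur [12] treat quadratics. Approximate message passing converges for the Lasso [2] and for basis pursuit [8] in the high-dimensional limit. For planted Gaussian linear programs, Xiong [18] shows that a restarted primal-dual method finds the optimal basis in $\widetilde{\mathcal O}(m^{2.5})$ iterations and then converges linearly, with a dimension-dependent rate.

The claim of [1], read together with its experiments, suggests a different question: *Can the randomness of the measurements replace strong convexity for all convex objectives at once, with a dimension-free rate close to $1/k^2$?*

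### 1.3 Methodology and contribution

Our building block is a step of the proximal method of multipliers [13]. Let $\mathcal P(\bar x,\bar\lambda;\beta,r)$ be the triple
$$\begin{cases}x=\arg\min\limits_u\big\{\mathcal L(u,\bar\lambda)+\frac\beta2\|Au-b\|^2+\frac r2\|u-\bar x\|^2\big\},\\ \lambda=\bar\lambda+\beta(Ax-b),\qquad s=-A^\top\lambda-r(x-\bar x).\end{cases}\tag{1.3}$$
Our method increases the penalty geometrically. It keeps only the *direction* of the previous multiplier and finds its length by bisection.

**Algorithm 1.1** *Rescaled proximal ALM for solving (1.1).*

*Parameters:* a tolerance $\varepsilon$, and constants $d_0,\Gamma,\beta_0$ depending only on $K$. Each triple $\mathcal P$ is computed to within distance $\varepsilon^2$ by the accelerated proximal gradient method.

*Initialization:* $(x,s,\lambda)\approx\mathcal P(\mathbf 0,\mathbf 0;\beta_0,\varepsilon/\beta_0)$ and $d=d_0$.

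**while** $\mathrm{Res}>\varepsilon$ **do**

1. Set $\bar x=x$, $q=\lambda/\|\lambda\|$, $\beta=\Gamma\ell(d)/d$ and $[a_-,a_+]=[1/K,K]$.
2. Repeat until $a_+-a_-\le\varepsilon^2$: let $a$ be the midpoint and compute $\mathcal P(\bar x,aq;\beta,1/\beta)$. If its multiplier satisfies $\langle q,\lambda\rangle\ge a$, set $a_-=a$. Otherwise set $a_+=a$.
3. Set $(x,s,\lambda)\approx\mathcal P(\bar x,a_-q;\beta,1/\beta)$ and replace $d$ by $d/2$.

**end**

Our contributions are as follows.

- **Acceleration for arbitrary convex objectives.** Under Assumption G and (1.2), Algorithm 1.1 attains the rate $\mathcal O(\log^5k/k^2)$ with high probability for iteration budgets $k\le n^{1/8}$, counting all inner iterations (Theorem 3.2). The rate holds for the KKT residual, the Lagrange residual, the objective gap and the constraint violation. When $p=0$ and $m\ge(1+1/K)n$, the lower bound on $\|\lambda^*\|$ can be removed at a logarithmic cost (Theorem 3.3).
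- **An error bound that needs no growth condition.** Above a scale that vanishes as $n\to\infty$, a regular KKT pair satisfies a Hölder error bound in every direction except one, the length of the multiplier (Theorem 3.1). This exception is unavoidable (Section 4.2), and it is the reason for step 2.
- **Isoperimetry for proximal maps.** A proximal map whose mean Jacobian is far from a projection must show curvature of order at least $t/\ell(t)$ at scale $t$ (Lemma 3.1). The noise in $b$ keeps the relevant mean Jacobian away from projections.

## 2 Technical preliminaries

Fix a KKT pair. For a triple, put $\Delta=\langle s-s^*,x-x^*\rangle$. Convexity gives
$$\begin{aligned}0\le\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\le\Delta&\le(\|x-x^*\|+\|\lambda-\lambda^*\|)\,\mathrm{Res},\\ -\|\lambda^*\|\,\mathrm{Res}\le\theta(x)-\theta(x^*)&\le(\|x-x^*\|+\|\lambda\|)\,\mathrm{Res}.\end{aligned}\tag{2.1}$$
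For the triple (1.3), substitution yields
$$\Delta=r\langle\bar x-x,x-x^*\rangle+\tfrac1\beta\langle\bar\lambda-\lambda,\lambda-\lambda^*\rangle,\qquad \mathrm{Res}=r\|x-\bar x\|+\tfrac1\beta\|\lambda-\bar\lambda\|.\tag{2.2}$$
If $r=1/\beta$, the map $(\bar x,\bar\lambda)\mapsto(x,\lambda)$ is nonexpansive and fixes every KKT pair [13].

Suppose that $\|A\|+\|x-\bar x\|\le C$ and $\beta,1/r\in[1,\varepsilon^{-2}]$. The subproblem in (1.3) is $r$-strongly convex, and its smooth part has a $C\beta$-Lipschitz gradient. The accelerated proximal gradient method [10] therefore returns a triple within $\varepsilon^2$ of (1.3) in
$$\mathcal O\big(\sqrt{\beta/r}\,\log(1/\varepsilon)\big)\tag{2.3}$$
iterations. A final proximal-gradient step supplies the subgradient.

We also use three standard facts about Gaussian variables.

**Lemma 2.1** (Gordon's comparison [5]; see also [16]) *Let the matrix $G$ and the vectors $g_1,g_2$ have independent $\mathcal N(0,1/n)$ entries. Let $i$ range over a compact set, and let $v_i$ and $\psi(i,y)$ be continuous. Then*
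$$\mathbb P\Big\{\min_i\max_{\|y\|\le1}\big[\langle y,Gv_i\rangle+\psi\big]<0\Big\}\le2\,\mathbb P\Big\{\min_i\max_{\|y\|\le1}\big[\|v_i\|\langle g_1,y\rangle-\|y\|\langle g_2,v_i\rangle+\psi\big]\le0\Big\}.$$

**Lemma 2.2** ([17, Section 4]) *Let $B_k$ be symmetric $m\times m$ matrices with $\sum_kB_k^2\preceq\sigma^2\mathbf I$, and let $\zeta_k$ be independent standard normal variables. Then $X=\sum_k\zeta_kB_k$ satisfies $\mathbb E\operatorname{tr}e^{\alpha X}\le me^{\alpha^2\sigma^2/2}$ for all real $\alpha$.*

**Lemma 2.3** *Let $X\sim\mathcal N(\mathbf 0,\mathbf I/n)$ have dimension at most $Cn$. If $F$ is locally Lipschitz and $\|\nabla F(X)\|\le C(1+\|X\|)$, then $\mathbb P\{|F-\mathbb EF|>\delta\}\le2e^{-cn\delta^2}$.*

The last lemma follows from the Maurey–Pisier inequality [20, Chapter 4], which gives $\mathbb Ee^{\alpha(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\alpha^2\|\nabla F\|^2/(8n)}\le e^{C\alpha^2/n}$ for $|\alpha|\le cn$.

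## 3 Main results

We first prove the isoperimetric inequality, then derive the error bound, and finally analyze the algorithm.

### 3.1 Isoperimetry for proximal maps

A proximal map $\eta$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $\mathbf 0\preceq J\preceq\mathbf I$.

The next proof combines the semigroup approach to isoperimetry [7] with a matrix version of the level-one inequality [15]. The additional ingredient is the symmetry of third derivatives, which controls the rotation of the eigenspaces of $J$.

**Lemma 3.1** *Let $\eta:\mathbb R^m\to\mathbb R^m$ be the $1$-Lipschitz gradient of a convex function. Let $W,W'$ be standard Gaussian vectors with correlation $\cos t$, where $0<t\le1$. Put $\bar J=\mathbb EJ(W)$ and $u=\eta(W')-\eta(W)$, and define $\omega\in[0,1]$ by*
$$\mathbb E\langle u,W'-W-u\rangle=2(1-\cos t)\,m\,\omega.$$
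*Then, with an absolute constant $C$,*
$$\frac1m\operatorname{tr}\big[\bar J(\mathbf I-\bar J)\big]\le\frac Ct\,\omega\sqrt{\log(e/\omega)}.\tag{3.1}$$

**Proof.** Let $\mathsf T_\rho F(w)=\mathbb EF(\rho w+\sqrt{1-\rho^2}\,\zeta)$, where $\zeta$ is standard Gaussian. Integration by parts gives
$$\partial_k\mathsf T_\rho F(w)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E\big[\zeta_kF(\rho w+\sqrt{1-\rho^2}\,\zeta)\big].\tag{3.2}$$
Let $a_l$ be the squared $L^2$ norm of the degree-$l$ Hermite component of $\eta$. The function
$$N(\rho):=\mathbb E\operatorname{tr}\big[\mathsf T_{\sqrt\rho}J\,(\mathbf I-\mathsf T_{\sqrt\rho}J)\big]=\operatorname{tr}\bar J-\sum_{l\ge1}la_l\rho^{l-1}$$
is nonnegative and nonincreasing. We have $\mathbb E\|u\|^2=2\sum_la_l(1-\cos^lt)$ and $\mathbb E\langle u,W'-W\rangle=2(1-\cos t)\operatorname{tr}\bar J$. Hence $m\omega$ is the average of $N$ over $[\cos t,1]$. The midpoint of this interval is $\cos^2(t/2)$, so $M=\mathsf T_{\cos(t/2)}J$ satisfies
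$$\mathbb E\operatorname{tr}[M(\mathbf I-M)]\le2m\omega.\tag{3.3}$$
Since $\operatorname{tr}[\bar J(\mathbf I-\bar J)]=\mathbb E\operatorname{tr}[M(\mathbf I-M)]+\mathbb E\|M-\bar J\|_F^2$, it remains to bound the variance of $M$.

The Hermite expansion gives
$$\mathbb E\|M-\bar J\|_F^2=\mathbb E\langle H,B\rangle,\qquad H=\nabla M,\quad B=\int_0^1\nabla\mathsf T_\rho M\,\frac{d\rho}\rho.$$
Each $\mathsf T_\rho M$ is the Hessian of a smooth function, so the tensors $H$ and $B$ are symmetric in all three indices. Let $B_k=(B_{ijk})_{i,j}$. For a unit vector $v$, (3.2) and the inequalities of Bessel and Minkowski give
$$\Big(\sum_k\|B_kv\|^2\Big)^{1/2}\le\int_0^1\frac{d\rho}{\sqrt{1-\rho^2}}=\frac\pi2.\tag{3.4}$$

Fix $w$ and work in an eigenbasis of $M(w)$. Call an index *low* if its eigenvalue is at most $1/2$, and *high* otherwise. Let $P$ and $Q$ be the corresponding projections. Among any three indices, two have the same type. By symmetry,
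$$\langle H,B\rangle=\sum_{i,j\text{ low}}\sum_kc_kH_{ijk}B_{ijk}+\sum_{i,j\text{ high}}\sum_kc'_kH_{ijk}B_{ijk},$$
where $(c_k,c_k')=(1,3)$ for low $k$ and $(3,1)$ for high $k$. Now apply (3.2), with $J$ evaluated at $w\cos(t/2)+\zeta\sin(t/2)$. Since $\mathbb E\zeta=\mathbf 0$, we obtain
$$\langle H,B\rangle=\cot(t/2)\,\mathbb E_\zeta\operatorname{tr}(Y_1X_1+Y_2X_2),$$
where
$$Y_1=PJP,\quad Y_2=Q(\mathbf I-J)Q,\quad X_1=\sum_kc_k\zeta_kB_k,\quad X_2=-\sum_kc_k'\zeta_kB_k.$$
Here $\mathbf 0\preceq Y_i\preceq\mathbf I$, and $\mathbb E_\zeta\operatorname{tr}(Y_1+Y_2)\le2\operatorname{tr}[M(\mathbf I-M)]$ by the choice of $P$ and $Q$.

For $a\ge1$ we have $\operatorname{tr}(Y_iX_i)\le a\operatorname{tr}Y_i+\operatorname{tr}(X_i-a\mathbf I)_+$. By (3.4) and Lemma 2.2, the last term has expectation at most $Cme^{-ca^2}$. Averaging over $w$ and using (3.3) gives
$$\mathbb E\|M-\bar J\|_F^2\le\frac{Cm}t\big(a\omega+e^{-ca^2}\big).$$
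Take $a$ to be a large multiple of $\sqrt{\log(e/\omega)}$, or let $a\to\infty$ if $\omega=0$. ∎

**Remark 3.1** For the projection onto the nonnegative orthant, $\bar J=\mathbf I/2$ and $\omega$ is of order $t$. Thus (3.1) is sharp up to the logarithm.

### 3.2 The error bound

We condition on a KKT pair through a Kac–Rice formula and then apply a Gaussian comparison. Celentano, Fan and Mei [4] used this general strategy to prove local convexity of a TAP free energy.

For the next lemma, let $x^\natural=\mathbf 0$ and $\eta=\mathbf{prox}_\theta$. Parametrize the graph of $\partial\theta$ by
$$x^*=\eta(Z),\qquad s^*=Z-\eta(Z),\qquad Z\in\mathbb R^m.$$
For a fixed $\nu\in[1,C]$, define
$$\mathcal Z=\big\{Z:\ |1+\|x^*\|^2-\nu^2|\le C/n,\ \|s^*\|\le C\big\},\qquad\Lambda=\big\{\lambda^*:\ |\|\lambda^*\|-\nu|\le C/n\big\}.$$
Let $F=(s^*+A^\top\lambda^*,\,Ax^*-b)$. For fixed $(Z,\lambda^*)$, write $\mathbb P_{Z,\lambda^*}$ for the Gaussian conditional law of the data given $F=\mathbf 0$. Under this law,
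$$A=-\frac{\lambda^*s^{*\top}}{\|\lambda^*\|^2}+VG\Sigma^{1/2},\qquad b=Ax^*,\qquad\Sigma=(\mathbf I+x^*x^{*\top})^{-1}.\tag{3.5}$$
Here the columns of $V$ form an orthonormal basis of $(\lambda^*)^\perp$, and $G\in\mathbb R^{(n-1)\times m}$ has independent $\mathcal N(0,1/n)$ entries.

**Lemma 3.2** *Let $\mathcal B$ be a Borel set of points $(Z,\lambda^*,A)$. The probability that some $(Z,\lambda^*)\in\mathcal Z\times\Lambda$ satisfies both $F=\mathbf 0$ and $(Z,\lambda^*,A)\in\mathcal B$ is at most*
$$n^C\,\mathbb E\Big[\mathbf 1_{\mathcal Z}(Z)\,e^{-cn(\langle s^*,x^*\rangle-1)^2}\,\mathbb P_{Z,\lambda^*}(\mathcal B)^{1/2}\Big],\tag{3.6}$$
*where $Z\sim\mathcal N(\mathbf 0,\nu^2\mathbf I/n)$, and $\lambda^*$ is independent of $Z$ and uniform on $\Lambda$.*

**Proof.** On $\{\lambda_i^*\ne0\}$, the equation $F=\mathbf 0$ expresses $(A,b)$ as a locally Lipschitz function of $Z$, $\lambda^*$ and the rows of $A$ other than the $i$th. The two spaces have equal dimension, so this map sends null sets to null sets. Almost surely, therefore, no solution has $\lambda^*\ne\mathbf 0$ and $\lambda_1^*=0$, and we may take $i=1$.

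By implicit differentiation, the Jacobian of this map is $\mathcal J/|\lambda^*_1|^m$, where
$$\mathcal J=\left|\det\begin{pmatrix}\mathbf I-J(Z)&A^\top\\AJ(Z)&\mathbf 0\end{pmatrix}\right|.$$
The area formula bounds the probability in question by
$$\int_{\mathcal Z\times\Lambda}\varphi(Z,\lambda^*)\,\mathbb E_{Z,\lambda^*}[\mathcal J\mathbf 1_{\mathcal B}]\,dZ\,d\lambda^*,\tag{3.7}$$
where $\varphi$ is the density of $F$ at zero:
$$\varphi=\Big(\frac n{2\pi\|\lambda^*\|^2}\Big)^{\frac m2}\Big(\frac n{2\pi}\Big)^{\frac12}\Big(\frac n{2\pi(1+\|x^*\|^2)}\Big)^{\frac{n-1}2}\exp\Big(-\frac{n(\|s^*\|^2+\langle s^*,x^*\rangle^2)}{2\|\lambda^*\|^2}\Big).$$

Write $J=O\operatorname{diag}(j_i)O^\top$ with $O$ orthogonal. A Schur complement and the Cauchy–Binet formula give
$$\mathcal J=\sum_{|S|=n}\pi_S\det(AO_S)^2,\qquad\pi_S=\prod_{i\in S}j_i\prod_{i\notin S}(1-j_i),\qquad\sum_{|S|=n}\pi_S\le1.$$
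By (3.5), $\det(AO_S)^2\le C\det(G\Sigma^{1/2}O_SO_S^\top\Sigma^{1/2}G^\top)$. The matrix between $G$ and $G^\top$ is dominated by a projection of rank $n$. So this determinant is bounded by a variable distributed as $n^{1-n}\prod_{i=2}^n\chi_i^2$, with independent factors. The $L^2$ norm of that variable is at most $n^{1-n}(n+1)!$. The inequalities of Minkowski and Cauchy–Schwarz yield
$$\mathbb E_{Z,\lambda^*}[\mathcal J\mathbf 1_{\mathcal B}]\le n^Ce^{-n}\,\mathbb P_{Z,\lambda^*}(\mathcal B)^{1/2}.$$

On $\mathcal Z\times\Lambda$, replacing $\|\lambda^*\|^2$ and $1+\|x^*\|^2$ by $\nu^2$ changes $\varphi$ by a bounded factor. Moreover, $\operatorname{vol}\Lambda\le C(2\pi e\nu^2/n)^{n/2}$. Hence
$$e^{-n}\varphi\operatorname{vol}\Lambda\le n^C\Big(\frac n{2\pi\nu^2}\Big)^{\frac m2}\exp\Big(-\frac n{2\nu^2}\big[\|s^*\|^2+\langle s^*,x^*\rangle^2+1+\|x^*\|^2\big]\Big).$$
The bracket equals $\|Z\|^2+(\langle s^*,x^*\rangle-1)^2$. Substituting into (3.7) proves (3.6). ∎

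**Theorem 3.1** *Let Assumption G hold and fix $R\ge1$. In this theorem, constants may also depend on $R$. There is a constant $t_0>0$ such that the following is overwhelmingly likely. For every regular KKT pair, every triple with $\|x\|,\|s\|,\|\lambda\|\le R$, and every $t\in[n^{-1/7},t_0]$,*
$$\|x-x^*\|\le C(t+E_t),\qquad\operatorname{dist}(\lambda,\mathbb R\lambda^*)\le C(t\|\lambda\|+E_t),\tag{3.8}$$
*where*
$$E_t=\ell(t)\Big(\frac{\mathrm{Res}}t+\frac{\Delta+\delta}{t^2}\Big).$$

**Proof.** *Step 1: reduction.* By translation we may assume $x^\natural=\mathbf 0$. We also discard the exponentially unlikely event $\|A\|>C$.

For a regular pair, the numbers $\nu=(1+\|x^*\|^2)^{1/2}$ and $\kappa=\nu/\|\lambda^*\|$ lie between two positive constants. Round both to multiples of $1/n$. Replacing $\theta$ by $\kappa\theta$ affects (3.8) only through its constants, and it places $(x^*+s^*,\lambda^*)$ in $\mathcal Z\times\Lambda$. It also suffices to treat dyadic $t$.

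By a union bound over $\mathcal O(n^2\log n)$ cases, we may therefore fix $\nu$ and $t$ and consider only pairs in $\mathcal Z\times\Lambda$. We apply Lemma 3.2 to the set $\mathcal B$ on which some triple violates (3.8).

*Step 2: a test point.* Let $Z\sim\mathcal N(\mathbf 0,\nu^2\mathbf I/n)$. Independently, let $g\in\mathbb R^m$ and $g'\in\mathbb R^{n-1}$ have independent $\mathcal N(0,1/n)$ entries. Put
$$Z'=Z\cos t+\nu g\sin t,\quad x'=\eta(Z'),\quad s'=Z'-x',\quad u=x'-x^*,\quad v=s'-s^*.$$
Let $\bar J=\mathbb EJ(Z)$ and $D=\operatorname{tr}\bar J/n$. Define $\omega$ by $\mathbb E\langle u,v\rangle=2(1-\cos t)\nu^2\omega$. Gaussian integration by parts and the exchangeability of $Z$ and $Z'$ give
$$\begin{gathered}\mathbb E\langle Z,x^*\rangle=\nu^2D,\qquad\mathbb E\langle g,u\rangle=\nu D\sin t,\qquad\mathbb E\|u\|^2=2(1-\cos t)\nu^2(D-\omega),\\ \mathbb E\langle u,x^*\rangle=-\tfrac12\mathbb E\|u\|^2,\qquad\mathbb E\langle u,s^*\rangle=-\tfrac12\mathbb E\langle u,v\rangle,\qquad\mathbb E[\theta(x')-\theta(x^*)]=0.\end{gathered}\tag{3.9}$$

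Let $\mathcal E$ be the event that the following quantities are all within $\delta$ of their means: the inner products among $Z,g,x^*,x'$ (including squared norms), the difference $\theta(x')-\theta(x^*)$, and $\|g'\|^2$.

We may assume $\mathcal Z\neq\emptyset$, so that $\|\eta(\mathbf 0)\|\le C$. The function $\theta(\eta(Z))$ is the Moreau envelope minus $\frac12\|s^*\|^2$, so it is locally Lipschitz with gradient $Js^*$. Thus Lemma 2.3 applies to each quantity, and $\mathbb P(\mathcal E^c)\le\exp(-2c_1n^{1/10})$ for some $c_1>0$.

Call $Z$ *typical* if $\mathbb P(\mathcal E^c\mid Z)\le\exp(-c_1n^{1/10})$. By Markov's inequality, atypical points contribute at most $\exp(-cn^{1/10})$ to (3.6). So do the points with $|\langle s^*,x^*\rangle-1|>\delta$. It remains to bound $\mathbb P_{Z,\lambda^*}(\mathcal B)$ for a fixed typical $Z\in\mathcal Z$ with $|\langle s^*,x^*\rangle-1|\le\delta$.

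Such a point has $\|x^*\|^2=\nu^2-1+\mathcal O(\delta)$ and $\langle Z,x^*\rangle=\nu^2+\mathcal O(\delta)$. Typicality then forces
$$\mathbb E\|\eta(Z)\|^2=\nu^2-1+\mathcal O(\delta),\qquad D=1+\mathcal O(\delta).$$
Bessel's inequality gives $\mathbb E\|\eta(Z)\|^2\ge\nu^2\|\bar J\|_F^2/n$. Consequently
$$\tfrac1n\operatorname{tr}[\bar J(\mathbf I-\bar J)]\ge\nu^{-2}-\mathcal O(\delta)\ge c.$$
Apply Lemma 3.1 to the map $w\mapsto(\sqrt n/\nu)\,\eta(\nu w/\sqrt n)$, whose parameter in that lemma is $n\omega/m$. We obtain
$$c\,t/\ell(t)\le\omega\le D\le2.\tag{3.10}$$

Put $\chi=t^2+\delta/t^2$. Since $\delta/t^3\le n^{-3/140}$, the ratio $\chi/\omega$ is as small as we wish when $t_0$ is small and $n$ is large. On $\mathcal E$, (3.9) now gives
$$\begin{gathered}\|u\|^2=\nu^2t^2\big(1-\omega+\mathcal O(\chi)\big),\qquad\langle g,u\rangle=\nu t\big(1+\mathcal O(\chi)\big),\\ \langle u,v\rangle+|\langle u,s^*\rangle|\le Ct^2\omega,\qquad|\langle u,x^*\rangle|\le Ct^2,\qquad\theta(x')-\theta(x^*)\le\delta.\end{gathered}\tag{3.11}$$
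Also $\|g'\|=1+\mathcal O(\delta)$, and $\|\Sigma^{1/2}g-g\|\le C|\langle g,x^*\rangle|\le C\delta$.

*Step 3: the primal estimate.* Work on $\mathcal E$. Take a triple and put $h=x-x^*$. The subgradient inequalities at $x$, $x'$ and $x^*$ add up to
$$\langle v,h\rangle\le\Delta+\langle u,v\rangle.$$
Write $\nu g\sin t=\tilde u+v$, where $\tilde u=u+(1-\cos t)Z$. By (3.11),
$$\|\Sigma^{-1/2}\tilde u\|^2=\|\tilde u\|^2+\langle\tilde u,x^*\rangle^2=\nu^2t^2\big(1-\omega+\mathcal O(\chi)\big).$$
Since $c\mathbf I\preceq\Sigma\preceq\mathbf I$, it follows that
$$\langle g,\Sigma^{1/2}h\rangle\le\big(1-\tfrac\omega2+C\chi\big)\|\Sigma^{1/2}h\|+C(\Delta/t+t\omega).$$
Hence, for all triples simultaneously,
$$\|g'\|\|\Sigma^{1/2}h\|-\langle g,\Sigma^{1/2}h\rangle>\tfrac\omega4\|\Sigma^{1/2}h\|-C(\Delta/t+t\omega).$$
The triples with norms at most $R$ form a compact set. By Lemma 2.1, except with probability $2\mathbb P(\mathcal E^c\mid Z)$, all of them satisfy
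$$\tfrac\omega4\|\Sigma^{1/2}h\|\le\|G\Sigma^{1/2}h\|+C(\Delta/t+t\omega).$$
By (3.5), $\|G\Sigma^{1/2}h\|\le\|Ax-b\|$. Dividing by $\omega$ and using (3.10) gives the first inequality of (3.8).

*Step 4: the dual estimate.* Write $\lambda=a\lambda^*+Vw$. Then $\|w\|=\operatorname{dist}(\lambda,\mathbb R\lambda^*)$ and $|a|\le C\|\lambda\|$. By (3.5),
$$\|\Sigma^{-1/2}(s+A^\top\lambda)\|=\max_{\|y\|\le1}\big[\langle y,-G^\top w\rangle-\langle\Sigma^{-1/2}y,s-as^*\rangle\big].$$
The corresponding comparison expression in Lemma 2.1 is
$$\|w\|\langle g,y\rangle-\|y\|\langle g',w\rangle-\langle\Sigma^{-1/2}y,s-as^*\rangle.\tag{3.12}$$
On $\mathcal E$, choose $y=\Sigma^{1/2}u/(2\nu t)$. By (3.11),
$$\|y\|\le\tfrac12-\tfrac\omega4+C\chi\le1,\qquad\langle g,y\rangle\ge\tfrac12-C\chi.$$
Convexity gives
$$\langle u,s\rangle\le\theta(x')-\theta(x)+\Delta+\langle s^*,x-x^*\rangle\le\theta(x')-\theta(x^*)+\Delta\le\delta+\Delta.$$
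Together with $|\langle u,s^*\rangle|\le Ct^2\omega$, this shows that (3.12) exceeds
$$\tfrac\omega8\|w\|-C\big((\Delta+\delta)/t+t\omega\|\lambda\|\big).$$
By Lemma 2.1, except with probability $2\mathbb P(\mathcal E^c\mid Z)$, this last quantity is at most $C\|s+A^\top\lambda\|$ for all the triples considered. The second inequality of (3.8) follows from (3.10).

Thus $\mathbb P_{Z,\lambda^*}(\mathcal B)\le4\exp(-c_1n^{1/10})$, and Lemma 3.2 completes the proof. ∎

### 3.3 Convergence analysis

**Theorem 3.2** *Let Assumption G hold. There are constants $d_0,\Gamma,\beta_0,\varepsilon_0>0$ such that the following is overwhelmingly likely. If (1.1) has a regular KKT pair and $n^{-1/4}\le\varepsilon\le\varepsilon_0$, then Algorithm 1.1 stops after*
$$\mathcal O\big(\varepsilon^{-1/2}\log^{5/2}(1/\varepsilon)\big)$$
*iterations. It returns a triple of norm at most $C$ with $\mathrm{Res}\le\varepsilon$. In particular,*
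$$\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\le C\varepsilon,\qquad|\theta(x)-\theta(x^*)|\le C\varepsilon,\qquad\|Ax-b\|\le C\varepsilon.\tag{3.13}$$

**Proof.** Work on the event where $\|A\|\le C$ and Theorem 3.1 holds. We apply (3.8) only to triples bounded in terms of $K$ alone, which fixes $R$. We then choose $d_0$ small, $\Gamma$ and $\beta_0$ large, and $\varepsilon_0$ small, in that order. Put $q^*=\lambda^*/\|\lambda^*\|$. We claim that every pass through the loop starts with
$$\|\bar x-x^*\|\le d,\qquad\|q-q^*\|\le d,\qquad d\ge\sqrt\varepsilon/2.\tag{3.14}$$

*Initialization.* Consider the exact triples $\mathcal P(\mathbf 0,\mathbf 0;\beta_0,r)$ for $0<r\le1/\beta_0$. From (2.2) and $\Delta\ge0$,
$$\|\lambda\|^2+r\beta_0\|x\|^2\le\langle\lambda,\lambda^*\rangle+r\beta_0\langle x,x^*\rangle.\tag{3.15}$$
Thus $\|\lambda\|\le\sqrt2K$ for all these $r$, and $\|x\|\le\sqrt2K$ at $r=1/\beta_0$.

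Put $t=\beta_0^{-1/4}$. Whenever $\|x\|\le2K$, (2.2) gives $\mathrm{Res}+\Delta\le Ct^4$. Then (3.8) gives $\|x-x^*\|\le Ct<K$, and hence $\|x\|<2K$. Since $x$ depends continuously on $r$, the bound $\|x-x^*\|\le Ct$ holds for every $r\in(0,1/\beta_0]$.

Now take $r=\varepsilon/\beta_0$, so that $\|s+A^\top\lambda\|\le2K\varepsilon/\beta_0\le\varepsilon/4$. If the algorithm enters the loop, the exact triple has $\mathrm{Res}\ge\varepsilon/2$. Therefore
$$t^4\|\lambda\|=\|Ax-b\|\ge\varepsilon/4\ge\delta.$$
By (2.1), $\mathrm{Res}+\Delta+\delta\le Ct^4\|\lambda\|$, so (3.8) gives $\operatorname{dist}(\lambda,\mathbb R\lambda^*)\le Ct\|\lambda\|$.

Moreover, (3.15) gives $\langle\lambda,\lambda^*\rangle\ge-C\varepsilon\ge-Ct^4\|\lambda\|$, which rules out the direction $-q^*$. Hence $\lambda/\|\lambda\|$ is within $Ct$ of $q^*$. The computational error changes this direction by $\mathcal O(\varepsilon)$. So (3.14) holds with $d=d_0$ when $\beta_0$ is large.

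*One pass.* Assume (3.14). Let $\lambda(a)$ be the exact multiplier of $\mathcal P(\bar x,aq;\beta,1/\beta)$, and put $\phi(a)=\langle q,\lambda(a)\rangle-a$. By nonexpansiveness, $\phi$ is $2$-Lipschitz and bounded by $C$ on $[1/K,K]$.

The bisection maintains two properties. Either $a_-=1/K$ or $\phi(a_-)\ge-\varepsilon^2$, and either $a_+=K$ or $\phi(a_+)\le\varepsilon^2$. At its end, therefore,
$$\phi(a_-)(a-a_-)\le C\varepsilon^2\le d^2\qquad\text{for all }a\in[1/K,K].\tag{3.16}$$

Let $z=(x,\lambda)$ be the exact pair in step 3. Put $z_0=(\bar x,a_-q)$, $z_1=(\bar x,\|\lambda^*\|q)$ and $z^*=(x^*,\lambda^*)$. Then $\|z_1-z^*\|\le Cd$ by (3.14). Using (2.2), and (3.16) with $a=\|\lambda^*\|$, we get
$$\begin{aligned}0\le\beta\Delta&=-\|z-z_0\|^2+\langle z-z_0,z_1-z_0\rangle+\langle z_0-z,z_1-z^*\rangle\\&\le-\|z-z_0\|^2+d^2+Cd\|z-z_0\|.\end{aligned}$$
Consequently
$$\|z-z_0\|\le Cd,\qquad\mathrm{Res}\le\frac{Cd^2}{\Gamma\ell(d)},\qquad\Delta\le\frac{Cd^3}{\Gamma\ell(d)}.\tag{3.17}$$

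Apply (3.8) with $t=\Gamma^{-1/4}d$, which is admissible because $d\ge n^{-1/8}/2$. We have $\ell(t)\le C\ell(d)\sqrt{\log\Gamma}$ and $\ell(t)\delta\le t^3$. Therefore
$$\|x-x^*\|+\operatorname{dist}(\lambda,\mathbb R\lambda^*)\le C\Gamma^{-1/4}d.$$
By (3.14) and (3.17), $\lambda$ is within $Cd$ of $a_-q^*$. For small $d_0$, this implies $\|\lambda\|\ge1/(2K)$ and $\langle\lambda,q^*\rangle>0$. For large $\Gamma$, both $\|x-x^*\|$ and $\big\|\lambda/\|\lambda\|-q^*\big\|$ are then at most $d/4$. For the computed triple they are at most $d/2$.

By (3.17), the computed residual is at most $d^2$. So either the algorithm stops, or $d>\sqrt\varepsilon$ and (3.14) holds at the next pass. This proves the claim, and also termination.

*Cost.* By (2.3), the initialization takes $\mathcal O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations, and one pass takes $\mathcal O(\beta\log^2(1/\varepsilon))$. The penalties $\beta=\Gamma\ell(d)/d$ sum to $\mathcal O(\varepsilon^{-1/2}\log^{1/2}(1/\varepsilon))$. Finally, (3.13) follows from (2.1). ∎

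For a budget of $k\le n^{1/8}$ iterations, Theorem 3.2 gives accuracy $\mathcal O(\log^5k/k^2)$.

### 3.4 Adaptive scaling

A search over the scale of the objective removes the lower bound on $\|\lambda^*\|$. In particular, the next result covers convex feasibility problems.

**Theorem 3.3** *Let Assumption G hold with $p=0$ and $m\ge(1+1/K)n$, and let $n^{-1/4}\le\varepsilon\le c$. There is a method, with parameters depending only on $K$ and $\varepsilon$, that uses $\mathcal O(\varepsilon^{-1/2}\log^{7/2}(1/\varepsilon))$ iterations and for which the following is overwhelmingly likely. If (1.1) has a KKT pair with $\|x^*\|,\|\lambda^*\|\le K$, then the method returns a triple satisfying $\mathrm{Res}\le C\varepsilon$ and (3.13).*

**Proof.** Let $\theta_\varepsilon$ be the Moreau envelope of $\theta$ with parameter $\varepsilon$, and put $\tilde\theta=\theta_\varepsilon+\frac\varepsilon2\|\cdot\|^2$. A proximal step on a multiple of $\tilde\theta$ costs one proximal step on $\theta$. The minimizer $x_\circ$ of $\tilde\theta$ is deterministic. It is therefore overwhelmingly likely that $\|Ax_\circ-b\|\ge1/2$ and that all $n$ singular values of $A$ lie in $[c,C]$.

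Let $(\tilde x,\tilde\lambda)$ be the KKT pair for the objective $\tilde\theta$, and put $\tilde s=\nabla\theta_\varepsilon(\tilde x)\in\partial\theta(\tilde x-\varepsilon\tilde s)$. Monotonicity gives
$$0\le\langle\tilde s-s^*,\tilde x-\varepsilon\tilde s-x^*\rangle=-\varepsilon\langle\tilde x,\tilde x-x^*\rangle-\varepsilon\langle\tilde s,\tilde s-s^*\rangle.$$
Thus $\|\tilde x\|+\|\tilde s\|\le C$, and hence $\|\tilde\lambda\|\le C$. Strong convexity gives $\|A^\top\tilde\lambda\|\ge\varepsilon\|\tilde x-x_\circ\|\ge c\varepsilon$, so $\|\tilde\lambda\|\ge c\varepsilon$.

Run Algorithm 1.1 on $\tilde\theta/\sigma$ for each of the $\mathcal O(\log(1/\varepsilon))$ dyadic values $\sigma\in[c\varepsilon,C]$. Use a larger constant in place of $K$, and stop each run when the budget of Theorem 3.2 is spent. These objectives are deterministic, so that theorem applies to all of them by a union bound. For $\sigma$ within a factor two of $\|\tilde\lambda\|$, the KKT pair is regular.

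From each output $(x,\lambda)$, form $s=\nabla\theta_\varepsilon(x)$ and the triple $(x-\varepsilon s,s,\sigma\lambda)$ for the original problem. At least one of these triples has norm at most $C$ and residual at most $C\varepsilon$. Both properties can be checked, so we return such a triple and apply (2.1). ∎

## 4 Applications in signal reconstruction

### 4.1 Sparsity-promoting objectives

For a broad class of regularizers, the bounds on the KKT pair hold automatically.

**Corollary 4.1** *In the setting of Theorem 3.3, suppose that*
$$\frac{\|x\|_1}{K\sqrt n}-K\le\theta(x)\le K(1+\|x\|^2)\qquad\text{for all }x.$$
*Then it is overwhelmingly likely that the method of Theorem 3.3, run with a larger constant in place of $K$, attains $\mathrm{Res}\le C\varepsilon$ and (3.13).*

**Proof.** It is overwhelmingly likely that $\|b\|\le C$, that the singular values of $A$ lie in $[c,C]$, and that $\|h\|\le C\|h\|_1/\sqrt n$ on $\ker A$. The last statement is Kashin's theorem for random subspaces [20, Chapter 6].

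A KKT pair exists because $\theta$ is finite and coercive. The least-norm feasible point $A^+b$ has norm at most $C$. So $\theta(x^*)\le C$ and $\|x^*\|_1\le C\sqrt n$. Taking $h=x^*-A^+b$ gives $\|x^*\|\le C$. The bounds on $\theta$ then give $\|s^*\|\le C$, and hence $\|\lambda^*\|\le C$. ∎

The corollary covers the $\ell_1$-$\ell_2$ objective of [1], which in our units is $\|x\|_1/\sqrt n+\frac\mu2\|x\|^2$, uniformly over $0\le\mu\le1$. It also covers nonseparable and nonpolyhedral objectives, such as group norms with groups of bounded size.

### 4.2 The exceptional direction

In (3.8), the distance to the line $\mathbb R\lambda^*$ cannot be replaced by $\|\lambda-\lambda^*\|$. Take $m=2n$, $x^\natural=\mathbf 0$, a small fixed $\varepsilon>0$, and
$$\theta(x)=\max\{\|x\|,\ 2\|x\|-1-\varepsilon\}.$$
The solution is $x^*=A^+b$, and $\|x^*\|\to1$ in probability. With probability tending to one, $s^*=x^*/\|x^*\|$ and the KKT pair is regular for an absolute constant $K$. The triple
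$$\big((1+\varepsilon)s^*,\ 2s^*,\ 2\lambda^*\big)$$
then has $\mathrm{Res}+\Delta=\mathcal O(\varepsilon)$, yet its multiplier is at distance $\|\lambda^*\|\ge1/K$ from $\lambda^*$. A small residual therefore does not determine the length of the multiplier, which is why Algorithm 1.1 searches for it.

## 5 Concluding remarks

A dimension-free $\mathcal O(1/k^2)$ rate without strong convexity is impossible in the worst case. We have shown that it holds, up to logarithms, for noisy Gaussian constraints and any convex objective that is independent of the data and has a suitably bounded KKT pair.

The result concerns Algorithm 1.1, not the method of [1]. Its constants depend on the size of the solution relative to the noise, and it covers accuracies $\varepsilon\ge n^{-1/4}$. We have not proved a matching oracle lower bound for this model. Natural next steps are to remove the logarithm from (3.1), to reach higher accuracies, and to treat non-Gaussian matrices.
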